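\documentclass[preprint,11pt]{elsarticle}
\usepackage[a4paper,margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\C}{\mathbb C}
\newcommand{\Chat}{\widehat{\mathbb C}}
\newcommand{\RR}{\mathcal R}
\newcommand{\LL}{\mathcal L}
\newcommand{\OO}{\mathcal O}
\newcommand{\val}{\operatorname{val}}
\newcommand{\mass}{\operatorname{mass}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\weakto}{\stackrel{*}{\rightharpoonup}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}
\title{Pole rigidity and the factor of two for analytic functions with a geometric rate of rational approximation}
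\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Let $f$ be holomorphic near a compact set $E$ that consists of finitely many nondegenerate continua and has connected complement. Suppose that the $n$th roots of the errors of best uniform rational approximation converge to some $\rho\in(0,1)$. We prove that any two sequences of approximants attaining this rate have asymptotically the same pole distribution along a set of degrees of density one. Along such a set, each of them also interpolates $f$ at least $2n-o(n)$ times in every neighborhood of $E$. Nothing is assumed about the singularities or the continuation of $f$. If one such sequence has a limiting pole measure, then this measure is unique and its Green potential is at most $\frac12\log(1/\rho)$. If in addition $E$ is connected, the interpolation bound holds in all degrees. Uniqueness also holds for rescaled poles on infinite sectors, when the limit measure does not charge the sector. The proof builds a canonical Green potential from a linearized problem and compares approximants of nearby degrees. A lacunary series shows that exceptional degrees cannot be removed from the pole theorem.
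\end{abstract}
\end{frontmatter}

\section{Introduction}

Best rational approximants in the complex plane need not be unique, and no interpolation condition characterizes them. It is therefore not obvious that the accuracy of an approximant should say where its poles are. Baratchart, Stahl and Yattselev \cite{BSY2024} showed that it does for functions with a polar singular set and finitely many algebraic branch points. Xue and Zhang \cite{XZ} showed the same for the exponential on a sector. In both cases the target singles out an extremal contour, and the poles are compared with the equilibrium measure of that contour. We show that no such contour is needed. For a holomorphic target, the existence of a geometric rate already forces all sequences attaining it to distribute their poles alike, outside a set of degrees of density zero.

Throughout, $E\subset\Chat$ is a union of finitely many disjoint continua, none of them a single point, and $D=\Chat\setminus E$ is nonempty and connected. Let $\RR_n$ be the class of rational functions with at most $n$ poles on the sphere, all in $D$. Poles and zeros are counted with multiplicity and after cancellation. For a bounded function $f$ on $E$, put
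\[
 \eps_n(f)=\inf_{r\in\RR_n}\|f-r\|_E,\qquad \|\cdot\|_E=\sup_E|\cdot|.
\]
Let $g(z,p)$ be the Green function of $D$, extended by zero for $p\in E$, and write $G^\mu(z)=\int g(z,p)\,d\mu(p)$.

\subsection{The rate hypothesis and the main theorems}

Our standing assumption is
\begin{equation}\label{eq:rate}
 \lim_{n\to\infty}\eps_n(f)^{1/n}=\rho=e^{-2\ell},\qquad 0<\ell<\infty.
\end{equation}
As in \cite{XZ}, a sequence $r_n\in\RR_n$ is \emph{root-optimal} if $\|f-r_n\|_E^{1/n}\to\rho$. Best approximants are an example. The pole measures of such a sequence are
\begin{equation}\label{eq:polemeasure}
 \mu_n=\frac1n\sum_{p\text{ a pole of }r_n}\delta_p ,
\end{equation}
and weak convergence is taken on $\Chat$. A set of degrees has \emph{density one} if it contains $N-o(N)$ of the first $N$ integers.

\begin{theorem}[Pole rigidity]\label{thm:rigidity}
Let $f$ be holomorphic in a neighborhood of $E$ and satisfy \eqref{eq:rate}. Let $\mu_n$ and $\widetilde\mu_n$ be the pole measures of two root-optimal sequences.
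\begin{enumerate}
\item[(i)] $\mu_n-\widetilde\mu_n\weakto0$ as $n\to\infty$ through a set of density one.
\item[(ii)] Every weak limit point of $(\mu_n)$ is a probability measure on $D$. If $H$ is continuous on $\Chat$ and harmonic in $D$, then $\int H\,d(\mu_n-\widetilde\mu_n)\to0$ through all degrees.
\end{enumerate}
\end{theorem}

The theorem does not assume that either sequence of measures converges. When one does, we can say more, and holomorphy near $E$ is no longer needed. To include targets such as $e^{-z}$ on a sector, we also allow the poles to be rescaled. Let $\kappa$ be a real number, with $\kappa=0$ unless $E$ is invariant under all positive dilations, and replace $\delta_p$ by $\delta_{p/n^\kappa}$ in \eqref{eq:polemeasure}. We call $\lambda$ a \emph{pole law} of $f$ if $\lambda(E)=0$ and $\mu_n\weakto\lambda$, through all degrees, for at least one root-optimal sequence.

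\begin{theorem}[Uniqueness and potential of a pole law]\label{thm:law}
Let $f$ be bounded on $E$, satisfy \eqref{eq:rate}, and have a pole law $\lambda$ for a given $\kappa$. Then every root-optimal sequence has the following properties.
\begin{enumerate}
\item[(i)] $\mu_n\weakto\lambda$ through a set of density one. In particular, $\lambda$ is the only pole law for this $\kappa$.
\item[(ii)] Every weak limit point $\mu$ of $(\mu_n)$ is a probability measure on $D$ with $G^\mu\ge G^\lambda$. If $\supp\lambda$ is a compact subset of $D$ that has empty interior and does not disconnect $D$, then $\mu_n\weakto\lambda$ through all degrees.
\item[(iii)] If $\kappa=0$, then $G^\lambda\le\ell$ in $D$, and $\min(G^\mu,\ell)=G^\lambda$ for every weak limit point $\mu$.
\end{enumerate}
\end{theorem}

With prescribed poles one can impose $n+1$ interpolation conditions. The third theorem shows that root-optimal approximants satisfy about twice as many, although none is imposed on them.

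\begin{theorem}[The factor of two]\label{thm:two}
Let $f$ be holomorphic in a neighborhood of $E$ and satisfy \eqref{eq:rate}, and let $\kappa=0$. There is a neighborhood $U$ of $E$ such that every root-optimal sequence has the following properties.
\begin{enumerate}
\item[(i)] As $n\to\infty$ through a set of density one, the negative part of
\[
 \frac1n\log|f-r_n|-\log\rho-2G^{\mu_n}
\]
tends to zero in $L^1_{\rm loc}(U\setminus E)$, and $f-r_n$ has at least $2n-o(n)$ zeros in every fixed neighborhood $V\subset U$ of $E$.
\item[(ii)] If $E$ is connected and $f$ has a pole law $\lambda$, then the bound on the zeros holds through all degrees, and $n^{-1}\log|f-r_n|\to\log\rho+2G^\lambda$ in $L^1_{\rm loc}(U\setminus E)$.
\end{enumerate}
\end{theorem}

The sets of density one depend on the sequences. Proposition~\ref{prop:example} shows that they cannot be replaced by the set of all degrees in Theorems~\ref{thm:rigidity}(i) and~\ref{thm:law}(i).

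\subsection{Earlier results and what is added here}

Parfenov \cite{Parfenov} and Prokhorov \cite{Prokhorov} proved that, for every holomorphic target, the lower limit of $\eps_n^{1/n}$ is at most the square of Walsh's bound. The limit \eqref{eq:rate} need not exist. Gonchar and Rakhmanov \cite{GR}, building on Stahl's work, proved that it exists for multivalued functions with a polar singular set and for the exponential on a sector. They used multipoint Pad\'e approximants and contours with the S-property.

The passage from specially constructed approximants to all root-optimal ones came later. Stahl and Schmelzer \cite{StahlSchmelzer} announced it for the exponential on a half-line. Baratchart, Stahl and Yattselev treated best $L^2$ approximants in \cite{BSY2012}. In \cite[Theorem~2.1]{BSY2024} they treated arbitrary root-optimal sequences on a closed Jordan domain, using potential theory on a finitely sheeted Riemann surface of the target. Xue and Zhang \cite[Theorem~1.1]{XZ} treated the exponential on a sector by constructing its equilibrium arc and reflecting across it.

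These theorems identify the limit explicitly, which ours do not. On the other hand, their proofs need the continuation of the target, so they do not reach functions with natural boundaries. Theorem~\ref{thm:rigidity} needs only the rate. Theorem~\ref{thm:law}(ii) also shows that, when the limit lies on an arc in $D$, it is enough to find one root-optimal sequence with that limit.

Theorem~\ref{thm:two} concerns a different question. It is remarked in \cite[\S1]{BSY2024} that best approximants are not known to interpolate at all. Trefethen \cite[\S3]{Trefethen} notes that the count $2n$ is known in special cases, such as Markov functions, but that no general result seems to exist. Theorem~\ref{thm:two} gives one, with interpolation points near $E$ but not necessarily on it. Corollary~\ref{cor:multivalued} applies it, in all degrees, to the multivalued functions discussed there.

Several tools are borrowed. Pole removal by Cauchy projection, and the choice of contour by logarithmic averaging, follow \cite[Lemmas~4.2 and 4.3]{XZ}. The frames in Section~\ref{sec:canonical} are an $n$th-root counterpart of the $2\times2$ matrix that parametrizes suboptimal approximants in the theory of Adamjan, Arov and Kre\u\i n \cite{AAK}. The main new step is Proposition~\ref{prop:null}, which compares approximants across a whole range of degrees.

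\subsection{Method and organization}

We replace the condition that $Y/X$ be close to $f$ by a linear condition on the pair $(X,Y)$. At the accuracy $\rho^{tn}$ this linear problem has a two-element basis, whose denominators define a Green potential $G_t$ of mass $t$. Every optimal approximant of degree about $tn$ has pole potential at least $G_t$. If the inequality were strict for too many $t$, the mass added as $t$ grows would be pushed onto $\partial E$, which is impossible.

Section~\ref{sec:setup} sets up the limits and Section~\ref{sec:canonical} constructs $G_t$. Section~\ref{sec:rigidity} proves rigidity. Section~\ref{sec:consequences} proves Theorems~\ref{thm:law}(iii) and~\ref{thm:two}, and Section~\ref{sec:example} gives the example. Three auxiliary lemmas are proved in \ref{app}. Standard potential theory is used as in \cite{Ransford,SaffTotik}.

\section{The rescaled problem and its limits}\label{sec:setup}

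We first replace the target by a much more accurate rational reference. We then introduce the two quantities used in all later estimates: the exponential order of a sequence of functions, and the mass of a superharmonic function.

Put $f_n(z)=f(n^\kappa z)$, so that $\eps_k(f_n)=\eps_k(f)$ for all $k$. If $\kappa\ne0$, then $\infty\in E$. If $\kappa=0$, a M\"obius change of variable arranges the same. Thus $D\subset\C$. Fix $z_0\in D$ and put
\[
 g_0=g(\cdot,z_0),\qquad \Omega_y=\{z\in D:g_0(z)>y\}.
\]
The domain $D$ is regular and $g_0$ has finitely many critical points. For small $y>0$, the only case we use, $\Omega_y$ is a relatively compact subdomain of $D$ with analytic boundary.

\begin{lemma}[Reference sequence]\label{lem:reference}
Suppose that $f$ has a pole law, or that $\kappa=0$ and $f$ is holomorphic near $E$. There are rational functions $R_n$ with $O(n)$ poles, all in $D$, such that
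\[
 \|f_n-R_n\|_E\le e^{-6\ell n+o(n)}
\]
and no weak limit point of $n^{-1}\sum_{R_n(p)=\infty}\delta_p$ charges $E$. In the holomorphic case one can put all poles at $z_0$, and find $y_*>0$ such that $y_*\deg R_n\le\ell n/2$ and the error bound holds on $U=E\cup\{g_0<y_*\}$.
\end{lemma}

\begin{proof}
If $(r_n)$ realizes a pole law, take $R_n(z)=r_{3n}(n^\kappa z)$. In the holomorphic case, choose $y$ so that $f$ is holomorphic near $\Chat\setminus\Omega_y$. By the Bernstein--Walsh theorem \cite{Walsh}, polynomials of degree $k$ in $1/(z-z_0)$ approximate $f$ on this set with error $O(e^{-ck})$, where $c>0$. Take $k=\lceil6\ell n/c\rceil$, and then take $y_*\le y$ small.
\end{proof}

\subsection{Optimal sequences at level $t$}

We shall take limits of uncountably many sequences at once. To avoid repeated passage to subsequences, fix a free ultrafilter on the integers $n$. In the proofs of the main theorems, limits and the symbol $o(n)$ refer to this ultrafilter, and estimates are required only on a set of indices belonging to it. Recall that the limit points of a sequence in a compact metric space are exactly its limits along free ultrafilters.

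For a sequence $r=(r_n)$ of rational functions with $O(n)$ poles, put
\[
 \mu_r=\lim\frac1n\sum_{r_n(p)=\infty}\delta_p,\qquad G_r=G^{\mu_r}.
\]
The map $p\mapsto g(\cdot,p)$ is continuous from $\Chat$ to $L^1_{\rm loc}(D)$. Weak convergence of measures therefore implies $L^1_{\rm loc}$ convergence of their Green potentials.

For $0<t<3$, call $r$ \emph{$t$-optimal} if its poles lie in $D$ and
\[
 \deg r_n\le tn+o(n),\qquad \|f_n-r_n\|_E\le e^{-2\ell tn+o(n)}.
\]
Suppose that $(r_k)$ is root-optimal, with pole measures $\mu_k$, and that $k_n/n\to t$. Then the sequence $r_{k_n}(n^\kappa z)$ is $t$-optimal, and its limit measure is
\begin{equation}\label{eq:dilate}
 t\,(z\mapsto t^\kappa z)_*\bigl(\lim\mu_{k_n}\bigr).
\end{equation}
In particular, $t$-optimal sequences exist for every $t$.

\subsection{Exponential order}

Let $W_n$ be subdomains increasing to $D$; they are chosen in Proposition~\ref{prop:frame}. Let $\OO$ be the ring of sequences $F=(F_n)$ such that $F_n$ is holomorphic in $W_n$ and $\|F_n\|_K\le e^{O(n)}$ for every compact $K\subset D$. By the compactness theorem for subharmonic functions \cite[Theorems~3.2.12 and 3.2.13]{Hormander},
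\[
 \val F=\lim\Bigl(-\frac1n\log|F_n|\Bigr)
\]
exists. Either it is identically $+\infty$, or it is superharmonic and the limit holds in $L^1_{\rm loc}(D)$. The same theorems give
\begin{equation}\label{eq:hartogs}
 \lim\frac1n\log\|F_n\|_K\le-\min_K\val F\qquad(K\subset D\text{ compact}).
\end{equation}
If $\val F\not\equiv+\infty$, the zero counting measures of $F_n$, divided by $n$, converge vaguely in $D$ to the Riesz measure of $\val F$. Moreover,
\[
 \val(FF')=\val F+\val F',\qquad \val(F+F')\ge\min(\val F,\val F').
\]
An inequality between superharmonic functions that holds almost everywhere holds everywhere. Differences of such functions are understood almost everywhere with respect to area $dA$.

\begin{lemma}[Generic combinations]\label{lem:generic}
For $F,F'\in\OO$ there is a sequence $c=(c_n)$ of unimodular constants such that $\val(F+cF')=\val(F-cF')=\min(\val F,\val F')$.
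\end{lemma}

\begin{lemma}[Contour selection]\label{lem:contour}
Let $F\in\OO$ and $\val F=G^\tau$, where $\tau$ is a finite measure on $D$. Let $\eta>0$ and let $K\subset D$ be compact. There are a compact set $K'\subset D$ and domains $U_n$, with $K\subset U_n\subset K'$, such that $|F_n|\ge e^{-\eta n}$ on $\partial U_n$. The boundaries $\partial U_n$ consist of analytic Jordan curves and have uniformly bounded length.
\end{lemma}

Both lemmas follow by averaging; see \ref{app}.

\subsection{Mass}

Let $\nu_y$ be the harmonic measure of $\Omega_y$ at $z_0$, so that $G^{\nu_y}=\min(g_0,y)$. A nonnegative superharmonic function has a Riesz decomposition $u=G^\tau+H$ with $H\ge0$ harmonic, and
\begin{equation}\label{eq:mean}
 \int u\,d\nu_y=\int\min(g_0,y)\,d\tau+H(z_0).
\end{equation}
Hence the increasing limit
\[
 \mass u=\lim_{y\downarrow0}\frac1y\int u\,d\nu_y
\]
equals $\tau(D)$ if $H=0$, and $+\infty$ otherwise. Mass is additive and monotone, depends only on the values of $u$ near $E$, and commutes with increasing limits. A function of finite mass is a Green potential, and a function of mass zero vanishes. Potentials of compactly supported measures tend to zero at $E$. Exhausting $\tau$ by such measures gives
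\begin{equation}\label{eq:truncate}
 \mass\min(G^\tau,c)=\tau(D)\qquad(c>0).
\end{equation}
We also use the following form of the weak Harnack inequality, proved in \ref{app}.

\begin{lemma}[A uniform lower bound]\label{lem:harnack}
For each small $y>0$ there is $c>0$ such that every nonnegative superharmonic function $u$ in $D$ satisfies $u\ge c\min(g_0,y)\int_{\Omega_y}u\,dA$.
\end{lemma}

\section{A canonical potential for the linearized problem}\label{sec:canonical}

The construction has three steps. We represent approximants by pairs of holomorphic functions, obtain a basis of such pairs by duality, and compute the mass of the resulting potential. The lower bound in \eqref{eq:rate} is used only in the last step.

\subsection{Pairs and their determinants}

For pairs $v=(X,Y)$ and $v'=(X',Y')$ in $\OO^2$, write
\[
 v\wedge v'=XY'-X'Y,\qquad x(v)=\val X,\qquad [v,v']=\val(v\wedge v').
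\]
The identity $X''(v\wedge v')+X(v'\wedge v'')+X'(v''\wedge v)=0$ gives
\begin{equation}\label{eq:triangle}
 x(v'')+[v,v']\ge\min\{x(v)+[v',v''],\ x(v')+[v,v'']\}.
\end{equation}
We shall also use the Pl\"ucker identity
\begin{equation}\label{eq:plucker}
 (v\wedge e)(v'\wedge e')-(v\wedge e')(v'\wedge e)=(v\wedge v')(e\wedge e').
\end{equation}

Fix a point $b_j$ in each component of $E$ that does not contain $\infty$. For a rational function $r$ with poles in $D$, there is a holomorphic function $X_r$ in $D$ with
\begin{equation}\label{eq:denominator}
 \log|X_r(z)|=-\sum_{r(p)=\infty}g(z,p)+\sum_jc_j\log|z-b_j|,\qquad0\le c_j<1.
\end{equation}
Here the $c_j$ are chosen to make the conjugate periods integer multiples of $2\pi$. The pair $v_r=(X_r,X_rr)$ is holomorphic in $D$. We apply this construction termwise to sequences. The Bernstein--Walsh inequality
\begin{equation}\label{eq:BW}
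 |r(z)|\le\|r\|_E\exp\sum_{r(p)=\infty}g(z,p)
\end{equation}
shows that $v_r\in\OO^2$ when $r$ is $t$-optimal or $r=R$. Also $x(v_r)=G_r$.

For $0<t<3$, define
\[
 \LL_t=\{v\in\OO^2:\ x(v)\ge0,\ [v,v_R]\ge2\ell t\}.
\]
These sets decrease as $t$ increases. They are closed under addition and under multiplication by bounded sequences of constants.

\begin{lemma}[Determinant bound]\label{lem:det}
If $r$ is $t$-optimal, then $v_r\in\LL_t$. If $v,v'\in\LL_t$, then $[v,v']\ge2\ell t$.
\end{lemma}

\begin{proof}
Since $v_r\wedge v_R=X_rX_R(R-r)$, the first assertion follows from \eqref{eq:BW} applied to $R_n-r_n$. For the second, \eqref{eq:triangle} with $v''=v_R$ gives $2\ell t-[v,v']\le G_R$. A subharmonic minorant of a Green potential is nonpositive.
\end{proof}

\subsection{Frames}

The bound in Lemma~\ref{lem:det} is attained by two pairs, simultaneously at all points of $D$. We call them a \emph{frame} at level $t$.

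\begin{proposition}[Existence of frames]\label{prop:frame}
The domains $W_n$ can be chosen so that, for every $0<t<3$, there are $e_1^t,e_2^t\in\LL_t$ with
\[
 [e_1^t,e_2^t]\equiv2\ell t,\qquad x(e_1^t)=x(e_2^t).
\]
\end{proposition}

\begin{proof}
Choose $y_j\downarrow0$ so that no $R_n$ has a pole on any $\partial\Omega_{y_j}$.

\emph{A dual extremal problem.} Fix $n$ and $j$, and put $W=\Omega_{y_j}$ and $\sigma=e^{-2\ell tn}$. Let $H^2\subset L^2(\partial W)$ be the Hardy space. A function $\phi\in L^2(\partial W)$ lies in $H^2$ if and only if $\oint\phi\,\psi\,dz=0$ for all $\psi\in H^2$ \cite[Ch.~4]{Bell}. For $v=(X,Y)\in L^2\times L^2$, put
\[
 Z=\frac{XR_n-Y}{\sigma},\qquad \|v\|^2=\oint_{\partial W}\bigl(|X|^2+|Z|^2\bigr)\,|dz|.
\]
This norm is equivalent to the usual one. Since $v\wedge v'=\sigma(X'Z-XZ')$, the bilinear form $\sigma^{-1}\oint v\wedge v'\,dz$ identifies the space isometrically with its dual.

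The functional $v\mapsto X(z_0)$ on $H^2\times H^2$ has some norm $M>0$, and takes the value $M$ at a unit vector $e_1$. Extend it to $L^2\times L^2$ with the same norm, and let $u$ represent the extension, so that $\|u\|=M$. By Cauchy's formula, the vector
\[
 u_0=\Bigl(0,\frac{\sigma}{2\pi i(z-z_0)}\Bigr)
\]
represents the same functional on $H^2\times H^2$. Thus $u-u_0\in H^2\times H^2$. The vector $e_2=(z-z_0)u/M$ therefore lies in $H^2\times H^2$, and
\begin{equation}\label{eq:exactdet}
 \|e_2\|\le\operatorname{diam}W,\qquad (e_1\wedge e_2)(z_0)=\frac{\sigma}{2\pi i}.
\end{equation}

\emph{Passage to the limit.} Let $v=(X,Y)$ be $e_1$ or $e_2$. The functions $X$ and $\sigma^{-1}v\wedge v_R=X_RZ$ lie in $H^2$. By \eqref{eq:denominator} and Cauchy's formula, they are bounded on $\Omega_{y_{j-1}}$ by a constant $C_j\ge1$ independent of $n$ and $t$. Let $j(n)$ increase to infinity so slowly that $\log C_{j(n)}=o(n)$, and put $W_n=\Omega_{y_{j(n)}}$.

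The identity $X_RY=X\,X_RR-v\wedge v_R$ bounds $n^{-1}\log|Y|$ from above by a sequence that is bounded in $L^1_{\rm loc}$. The submean inequality then gives $Y\in\OO$. Hence $e_1,e_2\in\LL_t$. Lemma~\ref{lem:det} gives $[e_1,e_2]\ge2\ell t$, while \eqref{eq:exactdet} and \eqref{eq:hartogs} give $[e_1,e_2](z_0)\le2\ell t$. By the minimum principle, $[e_1,e_2]\equiv2\ell t$.

Finally, apply Lemma~\ref{lem:generic} to the first components and replace $e_1,e_2$ by $e_1\pm ce_2$. This multiplies the determinant by $-2c$.
\end{proof}

Fix a frame at each level. For a pair $v$ and levels $s<t$, define
\[
 G_t=x(e_1^t),\qquad N_t(v)=\min_i\,[v,e_i^t]-2\ell t,\qquad h_{s,t}=\min_jN_s(e_j^t).
\]
Thus $N_t(v)$ is the exponential order of the coordinates of $v$ in the frame, and $h_{s,t}$ is the order of the transition matrix between two frames. By Lemma~\ref{lem:det}, $N_t\ge0$ on $\LL_t$, and so $h_{s,t}\ge0$.

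\begin{lemma}[Change of level]\label{lem:level}
Let $s<t$ and $h=h_{s,t}$. For every pair $v$,
\begin{gather}
 G_t+N_t(v)\le x(v),\label{eq:xN}\\
 G_s+h\le G_t,\qquad G_t+h\le G_s+2\ell(t-s),\label{eq:Gh}\\
 N_t(v)+h\le N_s(v),\qquad N_s(v)+h\le N_t(v)+2\ell(t-s).\label{eq:Nh}
\end{gather}
\end{lemma}

\begin{proof}
Apply \eqref{eq:triangle} to the triple $(e_1^t,e_2^t,v)$ to get \eqref{eq:xN}. The first inequality in \eqref{eq:Gh} is \eqref{eq:xN} at level $s$, with $v=e_j^t$. The second is \eqref{eq:triangle} for $(e_1^t,e_2^t,e_1^s)$. For \eqref{eq:Nh}, apply \eqref{eq:plucker} to the quadruples $(v,e_i^s,e_1^t,e_2^t)$ and $(v,e_j^t,e_1^s,e_2^s)$, in the order $(v,v',e,e')$. This gives
\begin{align*}
 [v,e_i^s]+2\ell t&\ge(N_t(v)+2\ell t)+(h+2\ell s),\\
 [v,e_j^t]+2\ell s&\ge(N_s(v)+2\ell s)+(h+2\ell s).
\end{align*}
Now minimize over $i$ and $j$.
\end{proof}

By \eqref{eq:xN}, $G_t$ is the least of the functions $x(v)$ with $v\in\LL_t$. It therefore does not depend on the frame.

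\subsection{The mass of the canonical potential}

\begin{proposition}[Mass identities]\label{prop:mass}
For every $t$ there is a measure $\lambda_t$ on $D$, of total mass $t$, such that $G_t=G^{\lambda_t}$. Every $t$-optimal sequence $r$ satisfies
\begin{equation}\label{eq:optimal}
 G_r\ge G_t,\qquad\mu_r(D)=t,\qquad\mu_r(E)=0,\qquad N_t(v_r)=0.
\end{equation}
Moreover, $\mass h_{s,t}=t-s$ for $s<t$.
\end{proposition}

\begin{proof}
For a $t$-optimal $r$, \eqref{eq:xN} gives $G_t+N_t(v_r)\le G_r$. Both terms on the left are nonnegative, and $\mu_r(\Chat)\le t$. So $G_t=G^{\lambda_t}$ with $\lambda_t(D)\le t$. Once equality is proved, comparison of masses gives \eqref{eq:optimal}.

\emph{The lower bound for $\lambda_t(D)$.} Write $e_1^t=(X,Y)$ and fix $\eta>0$. Since $\mu_R(E)=0$, there is a compact $K\subset D$ with $\mu_R(\Chat\setminus\operatorname{int}K)<\eta$. Apply Lemma~\ref{lem:contour} to $F=XX_R$. By \eqref{eq:hartogs}, the function
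\[
 R-\frac YX=\frac{e_1^t\wedge v_R}{XX_R}
\]
has modulus at most $e^{-(2\ell t-\eta)n+o(n)}$ on $\partial U_n$. Let $\Pi_n$ be the sum of its principal parts in $U_n$. For $z\in E$,
\[
 \Pi_n(z)=\frac1{2\pi i}\oint_{\partial U_n}\Bigl(R_n-\frac{Y_n}{X_n}\Bigr)(\zeta)\,\frac{d\zeta}{z-\zeta},
\]
so the same exponential bound holds for $\|\Pi_n\|_E$, and hence for $\|f_n-(R_n-\Pi_n)\|_E$.

The poles of $R_n-\Pi_n$ are those of $R_n$ outside $U_n$ and those of $Y_n/X_n$ inside $U_n$. Their number is at most $(\eta+\lambda_t(D))n+o(n)$. By \eqref{eq:rate},
\[
 2\ell t-\eta\le2\ell\bigl(\eta+\lambda_t(D)\bigr).
\]
Let $\eta\downarrow0$.

\emph{The transition mass.} By \eqref{eq:Gh}, $\mass h_{s,t}\le t-s$. For $s<s'<t$, apply \eqref{eq:triangle} to $(e_i^s,e_j^t,e_1^{s'})$ and use Lemma~\ref{lem:det}. Minimizing over $i$ and $j$ gives
\[
 G_{s'}+h_{s,t}\ge\min\{2\ell(s'-s),\,G_t\}.
\]
By \eqref{eq:truncate}, $s'+\mass h_{s,t}\ge t$. Let $s'\downarrow s$.
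\end{proof}

\section{Pole rigidity: from the canonical potential to the pole measure}\label{sec:rigidity}

We must now show that the inequality $G_r\ge G_t$ is an equality for almost every $t$. It can be strict at a single level, so the argument has to involve many levels together.
\begin{center}
\begin{tabular}{@{}p{.27\linewidth}p{.67\linewidth}@{}}
\toprule
Step & What it establishes\\
\midrule
Compare two levels & If two optimal sequences have an abnormally small determinant, the mass added between their levels lies near $E$ (Lemma~\ref{lem:two-levels}).\\[2pt]
Chain many levels & This cannot happen throughout a set of levels of positive measure (Proposition~\ref{prop:null}).\\[2pt]
Return to the degrees & A null set of levels corresponds to a set of degrees of density zero (Lemma~\ref{lem:density}).\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Comparing two levels}

Let $t<t'$, let $r$ be $t$-optimal, and let $r'$ be $t'$-optimal. Define the nonnegative functions
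\[
 \omega(r,r')=[v_r,v_{r'}]-2\ell t,\qquad \alpha(r,r')=N_t(v_{r'}).
\]
The first measures how far $r-r'$ falls below its Bernstein--Walsh bound. The second is the potential of the mass added between the two levels.

\begin{lemma}[Location of the added mass]\label{lem:two-levels}
Write $\omega=\omega(r,r')$ and $\alpha=\alpha(r,r')$.
\begin{enumerate}
\item[(a)] $\alpha\ge h_{t,t'}$, and $\alpha$ is a Green potential of mass $t'-t$.
\item[(b)] $\alpha$ is harmonic in the open set $\{\omega>2\ell(t'-t)\}$.
\item[(c)] For $s<t$, $\min\{N_s(v_{r'}),\omega\}\le N_s(v_r)+\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $v=v_r$ and $v'=v_{r'}$. By \eqref{eq:optimal}, $N_t(v)=N_{t'}(v')=0$. So \eqref{eq:Nh} and \eqref{eq:xN} give $h_{t,t'}\le\alpha$ and $G_t+\alpha\le G_{r'}$. Part (a) follows from Proposition~\ref{prop:mass}.

For any level $s$, put
\[
 A_{ij}=(v\wedge e_i^t)(v'\wedge e_j^s),\qquad B_{ij}=(v\wedge e_j^s)(v'\wedge e_i^t).
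\]
Then
\[
 \min_{i,j}\val A_{ij}=2\ell(t+s)+N_s(v'),\qquad
 \min_{i,j}\val B_{ij}=2\ell(t+s)+N_s(v)+\alpha.
\]
By \eqref{eq:plucker} and Lemma~\ref{lem:det}, $\val(A_{ij}-B_{ij})\ge2\ell(t+s)+\Theta$, where $\Theta=\omega-2\ell(s-t)^+$. Consequently
\[
 \min\{N_s(v'),\Theta\}=\min\{N_s(v)+\alpha,\Theta\}.
\]
For $s<t$ this gives (c). For $s=t'$ it gives $N_{t'}(v)+\alpha=0$ wherever $\Theta>0$. Both summands are superharmonic, so both are harmonic there.
\end{proof}

\subsection{Chaining many levels}

\begin{proposition}[Small determinants cannot persist]\label{prop:null}
Let $\Lambda\subset(0,3)$. For each $t\in\Lambda$, let $r^t$ be $t$-optimal, and let $w_t:D\to[0,\infty]$ be measurable and not zero almost everywhere. Suppose that
\begin{equation}\label{eq:overlap}
 \omega(r^t,r^{t'})\ge\min(w_t,w_{t'})\quad\text{a.e., for all }t<t'\text{ in }\Lambda.
\end{equation}
Then $\Lambda$ has Lebesgue measure zero.
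\end{proposition}

\begin{proof}
\emph{A common lower bound.} Replace $w_t$ by $\min(w_t,1)$. We may split $\Lambda$ into countably many parts and treat each separately. Since $L^1$ is separable, we may thus assume that $\Lambda\subset(0,T]$ with $T<3$, and that for some fixed $y_0$ and some nonnegative $\chi\ne0$ in $L^1(\Omega_{y_0})$,
\[
 \|w_t-\chi\|_{L^1(\Omega_{y_0})}\le\tfrac14\|\chi\|_{L^1(\Omega_{y_0})}\qquad(t\in\Lambda).
\]
The integral of $\min(w_t,w_{t'})$ over $\Omega_{y_0}$ is then at least $\|\chi\|/2$. By Lemma~\ref{lem:harnack}, there is $c>0$ such that
\begin{equation}\label{eq:gamma}
 \omega(r^t,r^{t'})\ge\gamma:=c\min(g_0,y_0)\qquad(t<t'\text{ in }\Lambda).
\end{equation}
We show that the closure $\overline\Lambda$ has measure zero.

\emph{One interval.} Let $I$ be a closed interval with distinct endpoints in $\Lambda$, and let $h_I$ be the transition function between its endpoints. We claim that
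\begin{equation}\label{eq:interval}
 \mass\min(h_I,\gamma)\le2\,|I\setminus\overline\Lambda|.
\end{equation}
Take $\theta>0$ with $2\ell\theta<cy_0$. Choose points $t_0<\dots<t_k$ of $\Lambda\cap I$, including the endpoints of $I$, so that every point of $\overline\Lambda\cap I$ is within $\theta/4$ of one of them. Call a step $[t_{i-1},t_i]$ long if its length exceeds $\theta$, and short otherwise. At least half of each long step lies outside $\overline\Lambda$. The long steps therefore have total length at most $2|I\setminus\overline\Lambda|$.

Put $\alpha_i=\alpha(r^{t_{i-1}},r^{t_i})$ and $\beta_i=\alpha(r^{t_0},r^{t_i})$. Then $\beta_1=\alpha_1$. For $i\ge2$, Lemma~\ref{lem:two-levels}(c) and \eqref{eq:gamma} give
\[
 \min(\beta_i,\gamma)\le\min(\beta_{i-1},\gamma)+\alpha_i.
\]
Since $h_I\le\beta_k$, it follows that $\min(h_I,\gamma)\le\sum_i\alpha_i$.

The Riesz measure of $\alpha_i$ has mass $t_i-t_{i-1}$. For a short step, Lemma~\ref{lem:two-levels}(b) and \eqref{eq:gamma} show that it is carried by $\{g_0\le2\ell\theta/c\}$. Thus \eqref{eq:mean} yields
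\[
 \int\min(h_I,\gamma)\,d\nu_y\le2y\,|I\setminus\overline\Lambda|+\frac{2\ell\theta}{c}\,|I|.
\]
Let $\theta\downarrow0$ with $y$ fixed. Then divide by $y$ and let $y\downarrow0$. This proves \eqref{eq:interval}.

\emph{Summation.} Suppose that $L=|\overline\Lambda|>0$. Write $\lambda_T=\lambda'+\lambda''$, where $\lambda'$ has compact support in $D$ and $\lambda''(D)\le L/4$. By the maximum principle, there is $M\ge1$ with $G^{\lambda'}\le M\gamma$ near $E$.

Given $\eta>0$, cover $\overline\Lambda$ by finitely many disjoint open intervals of total length less than $L+\eta$. Shrinking them, we obtain disjoint closed intervals $I_j$ with endpoints in $\Lambda$ such that
\[
 \sum_j|I_j|\ge L/2,\qquad\sum_j|I_j\setminus\overline\Lambda|\le\eta.
\]
The function $h=\sum_jh_{I_j}$ has mass at least $L/2$ by Proposition~\ref{prop:mass}, and $h\le G_T$ by \eqref{eq:Gh}. Considering separately the points where $h\le\gamma$ and where $h>\gamma$, we find that near $E$,
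\[
 h\le M\min(h,\gamma)+G^{\lambda''}\le M\sum_j\min(h_{I_j},\gamma)+G^{\lambda''}.
\]
Taking masses and using \eqref{eq:interval} gives $L/2\le2M\eta+L/4$. Since $M$ does not depend on $\eta$, this is a contradiction.
\end{proof}

\begin{corollary}[Rigidity at almost every level]\label{cor:ae}
For almost every $t\in(0,3)$, every $t$-optimal sequence $r$ has $\mu_r=\lambda_t$.
\end{corollary}

\begin{proof}
For each level $t$ at which the conclusion fails, choose a counterexample $r^t$ and put $w_t=G_{r^t}-G_t$. By \eqref{eq:optimal}, $w_t$ is nonnegative and not zero almost everywhere. For two such levels $t<t'$, apply \eqref{eq:triangle} to $(v_{r^t},v_{r^{t'}},e_1^t)$. This gives
\[
 G_t+\omega(r^t,r^{t'})\ge\min(G_{r^t},G_{r^{t'}}).
\]
Since $G_{t'}\ge G_t$, condition \eqref{eq:overlap} holds.
\end{proof}

\subsection{Returning to the degrees}

\begin{lemma}[Degrees and levels]\label{lem:density}
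Let $B$ be a set of positive integers that does not have density zero. There is a free ultrafilter for which the numbers $t\in[1,2]$ of the form $\lim k_n/n$, with $k_n\in B$, form a set of positive measure.
\end{lemma}

\begin{proof}
By dyadic summation, there are $c>0$ and infinitely many $n$ with $\#(B\cap[n,2n])\ge cn$. Take a free ultrafilter containing this set of $n$. The functions $\dist(t,B/n)$ are $1$-Lipschitz, so they converge uniformly on $[1,2]$. The set $S$ in question is the zero set of the limit, and is compact. If a finite union $V$ of open intervals contains $S$, then $(B/n)\cap[1,2]\subset V$ for all $n$ in a member of the ultrafilter. Counting points gives $|V|\ge c$. Hence $|S|\ge c$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:rigidity}(i) and~\ref{thm:law}(i)]
Take two root-optimal sequences; for Theorem~\ref{thm:law}, let the second realize $\lambda$. Fix a metric for weak convergence of measures of mass at most one. For $\eta>0$, let $B_\eta$ be the set of $k$ for which $\mu_k$ and $\widetilde\mu_k$ are at distance at least $\eta$.

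Suppose that $B_\eta$ does not have density zero. Lemma~\ref{lem:density} gives an ultrafilter, a level $t$ at which the conclusion of Corollary~\ref{cor:ae} holds, and degrees $k_n\in B_\eta$ with $k_n/n\to t$. By \eqref{eq:dilate}, $\lim\mu_{k_n}=\lim\widetilde\mu_{k_n}$, a contradiction. So every $B_\eta$ has density zero.

Given countably many sets of density zero, there is one set of density zero that contains each of them up to finitely many elements. Apply this to the sets $B_{1/j}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigidity}(ii)]
Along any free ultrafilter, a root-optimal sequence is $1$-optimal. By \eqref{eq:optimal}, its limit $\mu$ is a probability measure on $D$ with $G^\mu\ge G^{\lambda_1}$. By symmetry of $g$, $\int P\,d\mu\ge\int P\,d\lambda_1$ for every Green potential $P$. If $|H|\le1$, the potentials $\min(1\pm H,jg_0)$ increase to $1\pm H$ in $D$. Both measures have mass one, so $\int H\,d\mu=\int H\,d\lambda_1$. The same holds for the second sequence.
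\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}(ii)]
Apply Corollary~\ref{cor:ae} and \eqref{eq:dilate} to a sequence realizing $\lambda$. For almost every $t$,
\begin{equation}\label{eq:selfsimilar}
 \lambda_t=t\,(z\mapsto t^\kappa z)_*\lambda.
\end{equation}
The potentials of both sides are continuous in $t$ with values in $L^1_{\rm loc}$; for the left side this follows from \eqref{eq:Gh}. So \eqref{eq:selfsimilar} holds for all $t$, and $\lambda_1=\lambda$ for every ultrafilter. The first assertion now follows from \eqref{eq:optimal}.

Let $S=\supp\lambda$ have the stated properties. The function $w=G^\mu-G^\lambda$ is nonnegative and superharmonic in the domain $D\setminus S$. Suppose that it is not identically zero there. Then it has a positive minimum on $\partial\Omega_y$, where $S\subset\Omega_y$. The minimum principle gives $w\ge cg_0$ outside $\Omega_y$, with $c>0$. This would make $\mass G^\mu\ge1+c$. Hence $G^\mu=G^\lambda$ on $D\setminus S$.

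Every point of $S$ lies in the closure of the connected set $D\setminus S$, which is therefore not thin there \cite[Theorem~3.8.3]{Ransford}. At such a point, each potential equals its lower limit along $D\setminus S$. The potentials thus agree everywhere, and $\mu=\lambda$.
\end{proof}

\section{Consequences for the pole law and the error}\label{sec:consequences}

In this section $\kappa=0$. For pairs whose first components have order not identically $+\infty$, put
\[
 d(v,v')=x(v)+x(v')-[v,v']=\lim\frac1n\log\Bigl|\frac YX-\frac{Y'}{X'}\Bigr|.
\]
Then \eqref{eq:triangle} becomes the ultrametric inequality
\begin{equation}\label{eq:ultra}
 d(v,v')\le\max\{d(v,v''),d(v'',v')\}.
\end{equation}
We also write
\[
 u_t=d(e_1^t,e_2^t)=2G_t-2\ell t.
\]
The factor of two in Theorem~\ref{thm:two} comes from this identity.

\subsection{The potential of a pole law}

Suppose that $f$ has a pole law, and write $G=G^\lambda$. By \eqref{eq:selfsimilar}, $G_t=tG$ and $u_t=2t(G-\ell)$. By \eqref{eq:Gh}, $G\le2\ell$. For $s\le t$, Lemma~\ref{lem:det} gives $d(e_i^s,e_j^t)\le u_s+(t-s)G$. Subdivide $[s,t]$, apply \eqref{eq:ultra} to the steps, and let the mesh tend to zero. Since $u_t$ is linear in $t$, we obtain
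\begin{equation}\label{eq:chain}
 d(e_i^s,e_j^t)\le\max(u_s,u_t).
\end{equation}

We use the following observation twice. Let $P$ be a Green potential and $Q$ a superharmonic function. Then
\begin{equation}\label{eq:domination}
 P+Q=2\ell\ \text{ a.e. on }\{P>\ell\}\quad\Longrightarrow\quad P\le\ell\ \text{ in }D.
\end{equation}
Indeed, $P$ is then harmonic in the open set $\{P>\ell\}$. So $P\le\ell$ on the support of its Riesz measure, and the maximum principle for Green potentials applies \cite[\S II.5]{SaffTotik}.

\begin{proof}[Proof of Theorem~\ref{thm:law}(iii)]
Let $v\in\LL_1$ with $x(v)=G+w\not\equiv+\infty$, and put $s=1-\theta$ with $0<\theta<1$. Then $w\ge0$ and $d(v,e_1^1)\le u_1+w$. By \eqref{eq:ultra} and \eqref{eq:chain}, $d(v,e_i^s)\le\max(u_s,u_1+w)$. Equivalently,
\begin{equation}\label{eq:backward}
 N_s(v)\ge\min\{\theta G+w,\ \theta(2\ell-G)\}.
\end{equation}

First take $v=e_j^1$, for which $w=0$. Together with \eqref{eq:Gh}, this gives
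\[
 h_{s,1}=\theta\min(G,2\ell-G).
\]
Apply \eqref{eq:domination} with $P=G$ and $Q=h_{s,1}/\theta$. We get $G\le\ell$, and hence $h_{s,1}=\theta G$.

Next take $v=v_r$, where $r$ is root-optimal and the ultrafilter is chosen so that $\mu_r=\mu$. Since $N_1(v)=0$, inequalities \eqref{eq:xN} and \eqref{eq:Nh} show that \eqref{eq:backward} is an equality. The superharmonic functions
\[
 \theta^{-1}N_{1-\theta}(v)=\min\{G+w/\theta,\ 2\ell-G\}
\]
increase as $\theta\downarrow0$, and they have mass at most one by \eqref{eq:xN}. Their limit $\psi$ is therefore a Green potential. Almost everywhere, $\psi=G$ on $\{w=0\}$ and $\psi=2\ell-G$ on $\{w>0\}$. Since $G\le\ell$, \eqref{eq:domination} applies with $P=\psi$ and $Q=G$, and gives $\psi\le\ell$.

Thus $G=\ell$ almost everywhere on $\{w>0\}$. This says that $\min(G^\mu,\ell)=G$ almost everywhere, and hence everywhere.
\end{proof}

\subsection{Why root-optimal approximants interpolate twice as often}

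For the rest of this section $f$ is holomorphic near $E$, and $R$ and $U$ are as in the last sentence of Lemma~\ref{lem:reference}. No pole law is assumed in this subsection. For a $t$-optimal $r$, put
\[
 \varphi_r=\lim\frac1n\log|f-r_n|=G_r-\val\bigl(X_r(f-r)\bigr)\qquad\text{in }U\setminus E.
\]
The order is taken on each component of $U\setminus E$, and $\varphi_r\equiv-\infty$ on a component is allowed.

\begin{lemma}[Lower bound for the error]\label{lem:error}
For almost every $t$, every $t$-optimal $r$ satisfies $\varphi_r\ge u_t$ almost everywhere in $U\setminus E$.
\end{lemma}

\begin{proof}
For each exceptional $t$ choose a counterexample $r^t$. Put $w_t=(u_t-\varphi_{r^t})^+$ in $U\setminus E$, and $w_t=0$ in the rest of $D$. Let $t<t'$ be exceptional. The triangle inequality through $f$ gives $d(v_{r^t},v_{r^{t'}})\le\max(\varphi_{r^t},\varphi_{r^{t'}})$. Where $w_t$ and $w_{t'}$ are both positive, it follows that
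\[
 \omega(r^t,r^{t'})\ge G_t+G_{t'}-2\ell t-\max(u_t-w_t,\ u_{t'}-w_{t'}).
\]
By \eqref{eq:Gh}, $G_t+G_{t'}-2\ell t\ge\max(u_t,u_{t'})$. So \eqref{eq:overlap} holds, and Proposition~\ref{prop:null} applies.
\end{proof}

\begin{lemma}[Counting the zeros]\label{lem:zeros}
Let $r$ be $t$-optimal, with $\varphi_r\ge u_t$ almost everywhere in $U\setminus E$. Let $Z_n(y)$ be the number of zeros of $f-r_n$ in $E\cup\{g_0<y\}$. Then $\lim Z_n(y)/n\ge2t$ for $0<y<y_*$.
\end{lemma}

\begin{proof}
By hypothesis, we may assume that $f-r_n$ does not vanish identically on any component of $U$. Put $M_n(y)=\int\log|f-r_n|\,d\nu_y$. By the argument principle, $M_n$ is continuous and piecewise linear, with slope $Z_n(y)$ minus the number of poles in $\{g_0<y\}$. Its upper limit as $y\downarrow0$ is at most $\log\|f-r_n\|_E$. Therefore
\[
 M_n(y')-\log\|f-r_n\|_E\le y'Z_n(y)\qquad(0<y'\le y).
\]
Divide by $n$ and integrate over $y'\in[\delta/2,\delta]$, where $\delta\le y$. The measure $d\nu_{y'}\,dy'=|\nabla g_0|^2dA/(2\pi)$ has bounded density on this band, so we may pass to the limit. By \eqref{eq:mean},
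\[
 \int(u_t+2\ell t)\,d\nu_{y'}\ge2y'\lambda_t(\Omega_\delta).
\]
Hence $\lim Z_n(y)/n\ge2\lambda_t(\Omega_\delta)$. Let $\delta\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}(i)]
Fix $\eta>0$, $0<y<y_*$ and a compact set $K\subset U\setminus E$. Let $B$ be the set of degrees $k$ for which the negative part in the theorem has integral at least $\eta$ over $K$, or for which $f-r_k$ has at most $(2-\eta)k$ zeros in $E\cup\{g_0<y\}$.

Suppose that $B$ does not have density zero. Lemma~\ref{lem:density} gives $k_n\in B$ with $k_n/n\to t$, at a level where the conclusions of Corollary~\ref{cor:ae} and Lemma~\ref{lem:error} hold. Then $G^{\mu_{k_n}}\to G_t/t$, and the $L^1_{\rm loc}$ limit of $k_n^{-1}\log|f-r_{k_n}|$ is at least $2G_t/t-2\ell$. Together with Lemma~\ref{lem:zeros}, this contradicts $k_n\in B$. So $B$ has density zero. Combine countably many choices of $\eta$, $y$ and $K$ as before.
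\end{proof}

\subsection{Removing the exceptional degrees}

\begin{proof}[Proof of Theorem~\ref{thm:two}(ii)]
Fix any free ultrafilter. Write $G=G^\lambda$, $v=v_r$ and $w=G_r-G$. Since $v_R\in\LL_1$, we have $G\le G_R\le\ell/2$ in $U\setminus E$. Theorem~\ref{thm:law}(iii) then gives $w=0$ there. It also shows that $u_t$ is nonincreasing in $t$ throughout $D$.

For $1<t\le2$, put $\Delta_t=\max_id(v,e_i^t)$. By \eqref{eq:ultra}, $\Delta_t\ge u_t$. Combining this with \eqref{eq:ultra} and \eqref{eq:chain} gives $\Delta_t=\max(\Delta_2,u_t)$. With $t=1+\theta$ and $b=u_1+w-\Delta_2$, this identity reads
\[
 \theta^{-1}N_{1+\theta}(v)+2\ell=\min\{G+b/\theta,\ 2\ell-G+w/\theta\}.
\]
The left side is superharmonic, and it lies between $0$ and $2\ell$ by \eqref{eq:Nh}. Letting $\theta\downarrow0$ shows that $b\ge0$ and $\min(b,w)=0$. The functions therefore increase to a bounded superharmonic function $\psi$. Almost everywhere, $\psi=G$ on $\{b=0\}$ and $\psi=2\ell-G$ on $\{b>0\}$.

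Because $E$ is connected, $U\setminus E$ is an annulus. Bounded superharmonic functions lie in $W^{1,2}_{\rm loc}$, and so does the truncation $\max\{\ell/2,\min(\psi,3\ell/2)\}$. Almost everywhere on the annulus this truncation takes one of the two values $\ell/2$ and $3\ell/2$. Its gradient therefore vanishes there, and it is constant. If the constant were $3\ell/2$, the minimum principle would give $\psi\ge3\ell/2$ in $D$. Then $\psi+G=2\ell$ in $D$, so $G$ would be harmonic, which is false. Hence $b=0$, that is, $\Delta_2=u_1$, in $U\setminus E$.

Let $q_i$ be the quotient of the second component of $e_i^2$ by the first. Comparison with $R$ gives, in $U\setminus E$,
\[
 \lim\frac1n\log|f-q_i|\le\max\{-6\ell,\ G_R+2G-4\ell\}\le u_1-\ell.
\]
Since $\max_i\lim n^{-1}\log|r-q_i|=u_1$, the triangle inequality forces $\varphi_r=u_1=2G-2\ell$. Lemma~\ref{lem:zeros} now gives the bound on the zeros. The ultrafilter was arbitrary, so both conclusions hold through all degrees.
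\end{proof}

\begin{corollary}[Multivalued targets]\label{cor:multivalued}
Let $E$ be connected and let $f$ be holomorphic near $E$. Suppose that $f$ continues analytically along every path avoiding a compact polar subset of $D$, and that the continuation is not single-valued. Then every root-optimal sequence, and in particular every sequence of best approximants, interpolates $f$ at least $2n-o(n)$ times in each neighborhood of $E$, as $n\to\infty$ through all degrees.
\end{corollary}

\begin{proof}
For such $f$, Gonchar and Rakhmanov proved \eqref{eq:rate}, where $1/\ell$ is the least Green capacity of a cut outside which $f$ is single-valued. They also constructed a root-optimal sequence whose pole measures converge to the Green equilibrium measure of the minimal cut. See \cite[Theorem~$1'$]{GR} and the account in \cite[\S\S1--2]{BSY2024}. So $f$ has a pole law, and Theorem~\ref{thm:two}(ii) applies.
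\end{proof}

\section{A lacunary test of sharpness}\label{sec:example}

The following function has the unit circle as a natural boundary. Its continued fraction is well known \cite{PoortenShallit}. We derive the facts we need by two standard devices, a functional equation and reduction modulo two.

\begin{proposition}[Exceptional degrees occur]\label{prop:example}
Let $f(z)=\sum_{j\ge0}z^{2^j}$ and $E=\{|z|\le a\}$, where $0<a<1$. Then \eqref{eq:rate} holds with $\rho=a^2$, and normalized arclength on the unit circle is the pole law of $f$. There is also a root-optimal sequence with $\mu_n=\delta_\infty$ for every $n=2^k$.
\end{proposition}

\begin{proof}
Since $f(z)=z+f(z^2)$, we have $f^2+f+z\equiv0\pmod2$. Let $P$ and $Q$ be integer polynomials of degree at most $m$, not both zero modulo two. Then
\[
 (Qf-P)(Qf-P+Q)\equiv P^2+PQ+zQ^2\pmod2.
\]
The right side is nonzero modulo two, as one sees by comparing degrees. So the order of $Qf-P$ at the origin is at most $\max(2m,2\deg Q+1)$.

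By linear algebra, choose such a pair with order at least $2m+1$. The order is then exactly $2m+1$, and $\deg Q=m$. The polynomials are coprime: removing a common factor of degree $j\ge1$ would leave order at least $2m+1-j>2(m-j)+1$. In particular $Q(0)\ne0$, since $P(0)=0$. Thus $P/Q$ has $m$ poles, all in $\C\setminus\{0\}$.

Put $N=2^k$, $S_k(z)=\sum_{j<k}z^{2^j}$ and $r_{m,k}(z)=S_k(z)+(P/Q)(z^N)$. This function has degree $(m+\frac12)N$. For fixed $m$ and $k\to\infty$,
\[
 f(z)-r_{m,k}(z)=c_mz^{(2m+1)N}(1+o(1)),\qquad c_m\ne0,
\]
uniformly on $E$. Suppose that some $r\in\RR_{mN}$ had error less than $\min_{|z|=a}|f-r_{m,k}|$. By Rouch\'e's theorem, $r-r_{m,k}$ would have exactly $(2m+1)N$ zeros in $E$, which is more than its degree. Hence $\eps_{mN}(f)\ge\frac12|c_m|a^{(2m+1)N}$ for large $k$.

Fix an integer $M\ge2$. For large $n$, choose $N=2^k$ with $M\le n/N<2M$, and put $m=\lfloor n/N\rfloor$. Then $r_{m-1,k}\in\RR_n$ and $\eps_n(f)\ge\eps_{(m+1)N}(f)$. Both bounds have the form $a^{2n+O(n/M)}$, up to factors depending only on $M$. This proves $\rho=a^2$.

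Now let $M$ tend to infinity sufficiently slowly with $n$. The functions $r_{m-1,k}$ form a root-optimal sequence. Their finite poles are the $N$th roots of $m-1$ nonzero numbers, taken from a finite set that depends only on $M$, and the pole at infinity has order $o(n)$. So their pole measures converge to normalized arclength on the unit circle.

Finally, the polynomial $S_{k+1}$ has degree $n=2^k$ and error $O(a^{2n})$. Substituting it at these degrees preserves root optimality.
\end{proof}

Here $\ell=\log(1/a)$, $G^{\delta_\infty}(z)=\log(|z|/a)$ and $G^\lambda=\min(G^{\delta_\infty},\ell)$. So the bound $G^\lambda\le\ell$ in Theorem~\ref{thm:law}(iii) is attained, and the truncation at $\ell$ cannot be omitted. The example also shows that the connectedness condition in Theorem~\ref{thm:law}(ii) is needed.

\section{Conclusions}

For a target holomorphic near $E$, a geometric rate of best approximation is enough to make all root-optimal sequences share their pole distribution and interpolate at least $2n-o(n)$ times near $E$, along degrees of density one. Both facts come from Proposition~\ref{prop:null}: optimal approximants of different degrees cannot be abnormally close to one another on a set of levels of positive measure. Extremal contours remain the way to compute a pole law, but they are not needed to prove that it is unique.

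The argument does not cover the rates $\rho=0$ and $\rho=1$, or targets for which the limit \eqref{eq:rate} does not exist. We do not know whether exceptional degrees can occur for exact best approximants, or whether they are needed in Theorem~\ref{thm:two}(i).

\appendix
\section{Proofs of the auxiliary lemmas}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:generic}]
If $F_n$ and $F_n'$ both vanish identically, take $c_n=1$. Otherwise, for $|c|=1$, the function
\[
 \phi_c=\log\frac{2\max(|F_n|,|F_n'|)}{|F_n+cF_n'|}
\]
is nonnegative. By Jensen's formula, its mean over $c$ is $\log2$ almost everywhere. By Fubini's theorem, there is $c_n$ for which the integral of $\phi_{c_n}+\phi_{-c_n}$ over $W_n$, against normalized spherical area, is at most $2\log2$. Divide by $n$ and pass to the limit.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:contour}]
We apply the averaging argument of \cite[Lemma~4.2]{XZ} to each component $E_i$ of $E$. The domain $\Chat\setminus E_i$ is simply connected. Let $a_i$ be its Green function with pole at $z_0$, extended by zero on $E_i$. Choose $y_2\in(0,1)$ so that the sets $\{a_i\le y_2\}$ are pairwise disjoint and miss $K$.

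The Green function of $D$ is at most that of $\Chat\setminus E_i$. The explicit kernel of the disk therefore gives
\[
 g(z,p)\le y+\log\frac{y+a_i(p)}{|y-a_i(p)|}\qquad\text{when }a_i(z)=y\le y_2,
\]
where the logarithm is read as zero for $p=z_0$. The integral of the right side over $(0,y_2)$ against $dy/y$ is at most $1+\pi^2/2<6$. Hence, for any $N$ points and any $0<y_1<y_2$, there is a curve $\{a_i=y\}$ with $y_1\le y\le y_2$ on which their Green functions sum to at most $6N/\log(y_2/y_1)$.

Fix $y_1$ with $6(\tau(D)+1)/\log(y_2/y_1)\le\eta/2$, and put $K'=\bigcap_i\{a_i\ge y_1\}$. Choose $\Omega=\Omega_y\supset K'$ so that $\tau(\partial\Omega)=0$ and the potential of $\tau|_{D\setminus\Omega}$ is at most $\eta/4$ on $K'$. The function $F_n$ has at most $(\tau(D)+1)n$ zeros $p$ in $\Omega$. The functions
\[
 -\frac1n\log|F_n|-\frac1n\sum_pg(\cdot,p)
\]
are harmonic in $\Omega$. They converge in $L^1_{\rm loc}$, and hence uniformly on $K'$, to the potential of $\tau|_{D\setminus\Omega}$. Select one curve for each $i$ as above, using these zeros, and let $U_n$ be the domain that the curves bound. Then $-n^{-1}\log|F_n|\le\eta$ on $\partial U_n$. The lengths are bounded because $y_1$ and $y_2$ are fixed.
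\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:harnack}]
Suppose that there are nonnegative superharmonic functions $u_j$ with $\int_{\Omega_y}u_j\,dA=1$ and $\min_{\overline{\Omega_y}}u_j\to0$. A subsequence converges in $L^1_{\rm loc}$ to a nonnegative superharmonic function with the same integral. By Hartogs' lemma, as in \eqref{eq:hartogs}, the limit vanishes at a point of $\overline{\Omega_y}$. It then vanishes identically, a contradiction. This proves the bound on $\overline{\Omega_y}$. The minimum principle extends it to the rest of $D$, because $g_0$ tends to zero at $E$.
\end{proof}

\end{document}
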